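# Differential Privacy for Repeatedly Visited Places: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user who queries a location-based service many times from the same place, with fresh noise each time, eventually reveals that place. We study an extension of $(D,\varepsilon)$-location privacy, called place privacy, in which all the visits to any one disc of diameter $D$ are protected together, with an additive slack $\delta$. For $T$ queries, $0<\varepsilon\le1$ and $0\le\delta\le\varepsilon^2/(10T)$, we prove that the least worst-case expected distance between a real and a reported location is

$$\Theta\Big(\frac D\varepsilon\,T^{1/3}\min\{T,\ln(1/\delta)\}^{2/3}\Big).$$

The lower bound holds for all mechanisms, and the upper bound is attained in real time when $T$ is known. In the same range, additive noise has error $\Omega\big((D/\varepsilon)\sqrt{T\min\{T,\ln(1/\delta)\}}\big)$, however it is correlated. For positive $\delta$ in this range, a variant of our mechanism is also nearly optimal on each trace. Up to a constant factor and an additive $O(\kappa D)$, where $\kappa=\Theta(\ln^2(1/\delta)/\varepsilon)$, its largest expected error is at most that of any mechanism that protects discs of diameter $\kappa D$ with parameters $(1,T^{-1/2})$ and receives the same visits in random order. Finally, when $\varepsilon$ and $\delta\in(0,1)$ are fixed and $T\to\infty$, the optimal error converges to that of the best random division of the plane into zones, whatever the value of $\varepsilon$. For small $\delta$, randomly shifted hexagons are within 5.4% of this limit.

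**Keywords.** Location privacy, Differential privacy, Repeated queries, Zones, Lower bounds, Instance optimality.

## 1 Introduction

A location-based service (LBS) can often work with an approximate position. Geo-indistinguishability [2] and $(D,\varepsilon)$-location privacy [1] use this tolerance to hide the exact position of a single query. However, the most sensitive places, such as a home or a workplace, are also those from which a user queries most often. Averaging the reports sent from such a place removes the noise.

ElSalamouny and Gambs [1] describe both sides of this difficulty. They observe that reporting a fixed zone suits repeated queries, but they reject zones because two close points can lie on opposite sides of a border. They turn to additive noise, which has no borders but consumes privacy at every query. They leave open whether noise can be safely combined with reporting a fixed area in the neighborhoods that the user often enters. They also ask for the best utility at a given level of privacy.

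We address these questions for sequences of queries. We require that, for every disc of diameter $D$, the whole sequence of reports says little about where in that disc the user was, over all visits to it. We call this *place privacy*. The disc is arbitrary and is not known to the mechanism.

Composition theorems give place privacy for $T$ queries with an error proportional to $\sqrt T$, and to our knowledge no better general bound was available. We show that the right order is $T^{1/3}$, up to logarithms, when $\delta$ is polynomially small. The optimal mechanism is a private version of the combination suggested in [1]. It starts by adding noise, and it turns an area into a zone once that area has received about $M$ visits. The noise then has to absorb only $M$ visits per place, so its scale is about $\sqrt M$. Zones that touch merge, but only $O(T/M)$ are created, so a merged zone has diameter about $T/M$ at most. The two errors balance at $T^{1/3}$.

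The paper is organized around the following contributions.

- After discussing related work (Section 2), we define place privacy (Section 3) and construct real-time mechanisms that satisfy it (Section 4).
- We determine the optimal worst-case loss up to an absolute constant, for $\varepsilon\le1$ and $\delta\le\varepsilon^2/(10T)$ (Section 5, Theorem 10).
- For positive $\delta$ in this range, we show that one mechanism competes with all others on every trace (Section 6, Theorem 11). The competitor must protect larger discs and is evaluated on a random ordering of the visits. The comparison loses a constant factor and an additive term of the order of the larger diameter.
- We prove that additive noise cannot improve on the square root in the range of Theorem 10. We also prove that random zones become exactly optimal when $T\to\infty$ with the privacy parameters fixed (Section 7, Theorem 14).

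## 2 Related Work

For a single query, optimal additive noise is known in several cases. Examples are the planar Laplace noise for geo-indistinguishability [3] and the staircase noise for real-valued differential privacy [4]. The erosion of such guarantees under repeated reports was measured in [5, 6].

The predictive mechanism [7] saves budget on predictable traces, but the cost of its tests remains linear in the number of steps. Concentrated geo-privacy [9] obtains square-root growth. Both can protect against a simultaneous displacement of all the points of a trace. That requirement is stronger than ours, and Proposition 12 shows that it does not allow an improvement on the square root in the worst case. Other approaches rely on a mobility model [10, 11], or account for what per-query noise leaks about points of interest [12].

The closest mechanism to ours is the elastic metric with fences of Chatzikokolakis, Palamidessi and Stronati [8]. From it we take the idea of a distinguishability metric that varies over the map and vanishes inside a frequently visited area. Their fences are fixed beforehand, and points separated by a fence can be distinguished. Our metric is learned privately from the trace, and the guarantee also covers discs that straddle a border. Memoization [14] and memoization after a randomly shifted rounding [15] play a similar role in telemetry. Random partitions that rarely cut a small ball are classical [16].

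The closest definition is element-level privacy [13], which protects all of a user's data within one class of a fixed partition. Our protected sets are all the discs of a given diameter. Their overlap is the source of the difficulty: if only rearrangements inside the classes of a fixed partition had to be hidden, reporting the class would suffice.

Our proofs use the sparse vector technique [17] and concentrated composition [18]. The noise of Section 4.1 is an exponential mechanism [21] with a discounted supremum in the style of smooth sensitivity [20]. The lower bounds correlate the output with hidden random labels, as fingerprinting arguments do [22, 23]. Comparing algorithms on each input up to its ordering is an idea of Afshani, Barbay and Chan [24]. A rate of $T^{1/3}$ also occurs, for different problems, in the continual release of aggregate statistics [25].

## 3 A Framework for Repeated Queries

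### 3.1 Place Privacy

We write $\mathbb E^2$ for the plane and $|x-y|$ for the Euclidean distance. A *trace* is a sequence $\mathbf x=(x_1,\dots,x_T)$ of points, and its indices are called *visits*. A *mechanism* $\mathcal K$ maps a trace to a random sequence of reported points $\mathbf y=(y_1,\dots,y_T)$. It is *real-time* if it produces $y_t$ before reading $x_{t+1}$. Mechanisms may depend on $T$. Traces are arbitrary, but do not depend on the reports.

Two distributions $P,P'$ are *$(\varepsilon,\delta)$-close* if $P(S)\le e^\varepsilon P'(S)+\delta$ and $P'(S)\le e^\varepsilon P(S)+\delta$ for every event $S$.

**Definition 1** (Place privacy). Traces $\mathbf x,\mathbf x'$ are *$D$-adjacent* if there is a closed disc $B$ of diameter $D$ such that, for every $t$, either $x_t=x'_t$ or both $x_t$ and $x'_t$ lie in $B$. A mechanism $\mathcal K$ satisfies *$(D,\varepsilon,\delta)$-place privacy* if $\mathcal K(\mathbf x)$ and $\mathcal K(\mathbf x')$ are $(\varepsilon,\delta)$-close for all $D$-adjacent traces.

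For $T=1$ and $\delta=0$, this is $(D,\varepsilon)$-location privacy on $\mathbb E^2$ [1]. For larger $T$ it hides, for instance, which house in a disc is the user's home, even from an adversary who knows the times of all visits to the disc and the rest of the trace.

By induction, traces linked by at most $k$ adjacency steps have outputs that are $(k\varepsilon,\delta_k)$-close, where $\delta_k=ke^{(k-1)\varepsilon}\delta$. We refer to this as *group privacy*. In particular, it gives a guarantee for $k$ places at once.

### 3.2 Utility Model

**Definition 2** (Expected loss). The loss of a mechanism is
$$\Psi(\mathcal K)=\sup_{\mathbf x}\max_t\ \mathrm E|y_t-x_t|.$$
The infimum of $\Psi(\mathcal K)$ over all $(D,\varepsilon,\delta)$-place private mechanisms for traces of length $T$, real-time or not, is denoted by $\Psi^*_T$.

Several results assume that

$$0<\varepsilon\le1,\qquad 0\le\delta\le\frac{\varepsilon^2}{10T}.\tag{1}$$

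We put $\Lambda=\ln(1/\delta)$, with $\Lambda=\infty$ if $\delta=0$. Under (1), $\Lambda\ge\ln(10T)>2$. All constants in asymptotic notation are absolute. Dilating the plane multiplies $D$ and the loss by the same factor, so we take $D=1$ in constructions and proofs until Section 7.2.

### 3.3 Standard Tools

We use three published facts.

**Sparse vector** [17, Theorem 3.23]. Let $\nu_0,\dots,\nu_T$ be independent centered Laplace variables, with scale $2/\varepsilon_0$ for $\nu_0$ and $4/\varepsilon_0$ for the others. Given reals $q(1),\dots,q(T)$ and a fixed threshold $\theta$, output the first $t$ with $q(t)+\nu_t\le\theta+\nu_0$, or $\infty$ if there is none. Two sequences that differ by at most $1$ in each term give $(\varepsilon_0,0)$-close outputs.

**Composition** [18]. If $P_t,P'_t$ are $(\varepsilon_t,0)$-close and $\sum_t\varepsilon_t^2\le V$, then for every $\delta'\in(0,1)$ the product distributions are $\big(V/2+\sqrt{2V\ln(1/\delta')},\ \delta'\big)$-close.

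**Hoeffding's inequalities** [19]. The mean of $m$ numbers sampled without replacement from a list in $[0,1]$ differs from the mean of the list by more than $\lambda/\sqrt m$ with probability at most $2e^{-2\lambda^2}$. A sum of $m$ numbers in $[0,1]$ with independent uniform signs exceeds $\lambda\sqrt m$ with probability at most $e^{-\lambda^2/2}$.

## 4 Self-Zoning Mechanisms

Our mechanism maintains a pseudometric that shrinks where the user has often been, and it draws each report with noise adapted to this pseudometric. We first construct the noise.

### 4.1 Randomization Functions for a Pseudometric

Let $d$ be a pseudometric on $\mathbb E^2$ such that $\alpha|x-u|-\beta\le d(x,u)\le\alpha|x-u|$ for some $\alpha>0$ and $\beta\ge0$. Define

$$Q_x(z)=\sup_{u\in\mathbb E^2}|z-u|\,e^{-d(x,u)},\qquad \rho(x)=Q_x(x).$$

The bounds on $d$ give $0<\rho(x)<\infty$.

**Lemma 3** (Adapted noise). *There is a probability density $\mathcal F_x$ proportional to $Q_x^{-4}$. For all $x,x',z$, it satisfies*
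$$\mathcal F_x(z)\le e^{8d(x,x')}\mathcal F_{x'}(z)\qquad\text{and}\qquad\int|z-x|\,\mathcal F_x(z)\,dz\le14\rho(x).$$

*Proof.* The function $Q_x$ is a finite supremum of $1$-Lipschitz functions, so it is $1$-Lipschitz. Taking $u=x$ gives $Q_x(z)\ge|z-x|$. With $r=|z-x|$ and $\rho=\rho(x)$, it follows that
$$\max\{r,\rho-r\}\le Q_x(z)\le\rho+r.$$
Hence $Q_x^{-4}$ is integrable, and the expected distance is at most
$$\frac{\int_0^\infty r^2\max\{r,\rho-r\}^{-4}\,dr}{\int_0^\infty r(\rho+r)^{-4}\,dr}=\frac{7/(3\rho)}{1/(6\rho^2)}=14\rho.$$

By the triangle inequality, $Q_x/Q_{x'}$ lies between $e^{-d(x,x')}$ and $e^{d(x,x')}$. The unnormalized densities and their integrals therefore each differ by a factor of at most $e^{4d(x,x')}$. ∎

### 4.2 Description of the Mechanism

Assume (1) with $\delta>0$. The mechanism is specified by integer *thresholds* $1\le M_1<\dots<M_J$, where $1\le J\le T$. Set

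$$\varepsilon_0=\frac{\varepsilon}{32J},\qquad L=\frac{2560\,J\Lambda}{\varepsilon},\qquad a=\frac{\varepsilon}{40\sqrt{J\Lambda}}.$$

Define the weights $a_j=a/\sqrt{M_{j+1}}$ for $0\le j<J$, and $a_J=0$.

Divide the plane into a grid of half-open square *cells* of side $L$. The *block* of a cell is the $3\times3$ square of cells centered on it. It contains every point at distance less than $L$ from the cell.

The number of visits to a cell cannot be estimated privately, because one adjacency step may carry any number of visits across its border. We use a distance instead. For a cell $v$ and a *level* $j\in\{1,\dots,J\}$, let $q_{v,j}(t)$ be the $M_j$-th smallest of the numbers
$$\min\{L,\operatorname{dist}(x_s,v)\},\qquad s\le t,$$
and let $q_{v,j}(t)=L$ if $t<M_j$. Each pair $(v,j)$ has its own independent sparse vector variables $\nu_{v,j,0},\dots,\nu_{v,j,T}$ with parameter $\varepsilon_0$. All pairs are initially off, and a pair that is switched on stays on.

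> **Algorithm 1: Self-zoning mechanism**
>
> For $t=1,\dots,T$:
>
> 1. Read $x_t$.
> 2. For every pair $(v,j)$ with $q_{v,j}(t)<L$, switch it on if $q_{v,j}(t)\le1$ or if $q_{v,j}(t)+\nu_{v,j,t}\le L/2+\nu_{v,j,0}$.
> 3. For $u$ in a cell $v$, set $w_t(u)=a_j$, where $j$ is the highest level that is on at $v$, or $j=0$ if there is none.
> 4. Let $d_t(x,u)$ be the infimum, over polygonal paths from $x$ to $u$, of the integral of $w_t$ with respect to length.
> 5. Report $y_t$, drawn with fresh randomness from the density $\mathcal F_{x_t}$ of Lemma 3 for the pseudometric $d_t$.

On an edge-connected union of cells of weight zero, $d_t$ vanishes and all points have the same report distribution. Such a union acts as a zone.

**Lemma 4** (Geometry of the weights). *In every run, if $(v,j)$ is on at time $t$, then at least $M_j$ visits $s\le t$ satisfy $\operatorname{dist}(x_s,v)<L$. Moreover, for all $x,u$,*
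$$|x-u|\le\frac{13LT}{M_1}+\frac{d_t(x,u)}{a_0}.\tag{2}$$

*Proof.* The first claim follows from the condition $q_{v,j}<L$ in step 2. Each visit lies in nine blocks, so at most $9T/M_1$ cells have weight below $a_0$.

The projections of these cells on the line through $x$ and $u$ have total length at most $9\sqrt2\,LT/M_1\le13LT/M_1$. The projection of any path from $x$ to $u$ covers the segment between them. Thus the path has length at least $|x-u|-13LT/M_1$ in cells of weight $a_0$, which gives (2). ∎

We also have $d_t(x,u)\le a_0|x-u|$, so Lemma 3 applies and step 5 is well defined. We write $\rho_t$ for the function $\rho$ associated with $d_t$.

### 4.3 Place Privacy and Expected Loss

**Theorem 5** (Privacy). *Under (1) with $\delta>0$, Algorithm 1 satisfies $(1,\varepsilon,\delta)$-place privacy.*

*Proof.* Let $\mathbf x,\mathbf x'$ be adjacent through a disc $B$. Let $H,H'$ be their *histories*, that is, the switching times of all pairs $(v,j)$.

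*The histories are close.* If the block of $v$ misses $B$, the sequence $q_{v,j}$ is the same for both traces. The disc meets at most two rows and two columns of cells, so at most $16J$ pairs remain. For each of them, $q_{v,j}(t)$ changes by at most $1$, because it is an order statistic of numbers that each change by at most $1$.

For these remaining pairs only, replace step 2 by the plain sparse vector test with threshold $L/2$. Different pairs use independent variables, so the modified histories are $(16J\varepsilon_0,0)$-close, and $16J\varepsilon_0=\varepsilon/2$.

Suppose that all the noise variables of these pairs have absolute value at most $L/5$. Since $L\ge10$, the plain test then succeeds when $q\le1$ and fails when $q=L$, so it agrees with step 2. The supposition fails with probability at most
$$16J(T+1)e^{-\varepsilon_0L/20}\le32T^2\delta^4\le\delta/6.$$
Since $1+e^{\varepsilon/2}\le3$, the histories $H,H'$ are $(\varepsilon/2,\delta/2)$-close.

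*The reports are close given the history.* A history $h$ determines all the $d_t$. Let $P_h$ and $P'_h$ be the products of the report distributions of step 5 for these pseudometrics, at the points of $\mathbf x$ and of $\mathbf x'$ respectively.

Fix a history $h$ that can arise from $\mathbf x$. Suppose that $t$ is the $i$-th visit of $\mathbf x$ to $B$. If $M_j\le i$, every cell $v$ meeting $B$ has $q_{v,j}(t)\le1$, so $(v,j)$ is on at time $t$. The segment from $x_t$ to $x'_t$ lies in $B$. Therefore $d_t(x_t,x'_t)\le a_j$, where $j$ is the largest index with $M_j\le i$, and $M_0=0$.

Each index $j<J$ occurs for fewer than $M_{j+1}$ visits. The index $J$ contributes zero, as do visits outside $B$. Consequently
$$\sum_t\big(8d_t(x_t,x'_t)\big)^2\le64\sum_{j<J}M_{j+1}a_j^2=64Ja^2=\frac{\varepsilon^2}{25\Lambda}.$$
Apply Lemma 3 and composition with $\delta'=\delta/2$. Since $\ln(2/\delta)\le2\Lambda$ and $\varepsilon^2/(50\Lambda)+2\varepsilon/5\le\varepsilon/2$, the distributions $P_h,P'_h$ are $(\varepsilon/2,\delta/2)$-close.

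*Combining the two steps.* For an event $S$, let $g(h)=\min\{1,e^{\varepsilon/2}P'_h(S)\}$. Closeness extends from events to functions with values in $[0,1]$ by integrating over level sets. Hence
$$\mathrm E\,P_H(S)\le\mathrm E\,g(H)+\frac\delta2\le e^{\varepsilon/2}\,\mathrm E\,g(H')+\delta\le e^\varepsilon\,\mathrm E\,P'_{H'}(S)+\delta.$$
Exchanging the two traces completes the proof. ∎

**Corollary 6** (One threshold). *Under (1) with $\delta>0$, Algorithm 1 with $J=1$ and $M_1=\lceil T^{2/3}\Lambda^{1/3}\rceil$ has loss $O(T^{1/3}\Lambda^{2/3}/\varepsilon)$.*

*Proof.* By (2), in every run
$$\rho_t(x_t)\le\frac{13LT}{M_1}+\frac1{a_0}=O\Big(\frac{\Lambda T}{\varepsilon M_1}+\frac{\sqrt{\Lambda M_1}}{\varepsilon}\Big).$$
Substitute $M_1$ and apply Lemma 3. ∎

## 5 The Optimal Expected Loss

We now show that no mechanism does better. Two large groups of visits that are close to each other must receive almost the same average report. Along a chain of such groups, the reports therefore cannot keep up with the user.

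### 5.1 Chains of Frequently Visited Places

Fix a trace $\mathbf x$ and a $(D,\varepsilon,\delta)$-place private mechanism, without assuming (1). Present the visits to the mechanism in random order: visit $s$ takes place at time $\sigma(s)$, where $\sigma$ is a uniform permutation. The *shuffled loss* of visit $s$ is
$$\psi(s)=\mathrm E|y_{\sigma(s)}-x_s|.$$
It is at most the loss $\Psi$ of the mechanism. For a nonempty set $G$ of visits and a measurable $f:\mathbb E^2\to[0,1]$, put
$$A(G,f)=\frac1{|G|}\sum_{s\in G}f(y_{\sigma(s)}).$$

A set $U$ of visits is *$k$-collapsible* if at most $k$ adjacency steps lead from $\mathbf x$ to a trace that is constant on $U$.

**Lemma 7** (Collapsing). *Let $U$ be $k$-collapsible. Let $G_1,\dots,G_l\subseteq U$ be nonempty, let $f_1,\dots,f_l$ take values in $[0,1]$, and let $\lambda>0$. Then*
$$\Pr\Big(\exists i:\ |A(G_i,f_i)-A(U,f_i)|>\frac{\lambda}{\sqrt{|G_i|}}\Big)\le2l\,e^{k\varepsilon-2\lambda^2}+\delta_k.$$

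*Proof.* First run the experiment on the collapsed trace. The input of the mechanism is then determined by the restriction of $\sigma$ to the complement of $U$. Given this restriction and $\mathbf y$, the bijection $\sigma:U\to\sigma(U)$ is therefore uniform. Thus $A(G_i,f_i)$ is the mean of a sample without replacement from a list with mean $A(U,f_i)$. By Hoeffding's inequality and a union bound, the event has probability at most $2le^{-2\lambda^2}$.

Adjacency is preserved when two traces are permuted in the same way. Applying group privacy for each $\sigma$ and averaging over $\sigma$ transfers the bound to $\mathbf x$. ∎

**Lemma 8** (Chains). *Let $k,n\ge1$ and $\eta\ge\max\{1,k\varepsilon\}$. Let $G_0,\dots,G_n$ be nonempty sets of visits, possibly overlapping, such that every $G_{i-1}\cup G_i$ is $k$-collapsible. Suppose that*
$$\sum_{i=0}^n|G_i|^{-1/2}\le\frac1{16\sqrt\eta}\qquad\text{and}\qquad nke^\eta\delta\le\frac14.$$
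*If the locations of $G_0$ are at distance at least $r>0$ from those of $G_n$, then some $s\in G_0\cup G_n$ has $\psi(s)\ge r/4$.*

*Proof.* Let $f(y)=\min\{1,\ \min_{s\in G_0}|y-x_s|/r\}$ and $A_i=A(G_i,f)$. The function $f$ is $(1/r)$-Lipschitz. It equals $0$ at the locations of $G_0$ and $1$ at those of $G_n$. Hence
$$\mathrm E(A_n-A_0)\ge1-\frac2r\max_{s\in G_0\cup G_n}\psi(s).\tag{3}$$

Put $b_i=|G_{i-1}|^{-1/2}+|G_i|^{-1/2}$. Lemma 7 with $U=G_{i-1}\cup G_i$ gives
$$\Pr(|A_i-A_{i-1}|>\lambda b_i)\le\min\{1,4e^{\eta-2\lambda^2}\}+\delta_k.$$
Since $|A_i-A_{i-1}|\le1$, integrating the tail yields
$$\mathrm E|A_i-A_{i-1}|\le\delta_k+b_i\Big(\sqrt{\tfrac{\eta+\ln4}{2}}+\sqrt{\tfrac\pi8}\Big)\le ke^\eta\delta+2\sqrt\eta\,b_i.$$
Summing over $i$ gives $\mathrm E(A_n-A_0)\le\frac14+\frac14$. The claim follows from (3). ∎

**Lemma 9** (Places along a road). *Let $D=1$, and let $k,n$ be positive integers.*

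*(a) If $\eta\ge\max\{1,k\varepsilon\}$, $512\eta(n+1)^3\le T$ and $nke^\eta\delta\le1/4$, then $\Psi^*_T\ge nk/4$.*

*(b) If $k\varepsilon\le1$ and $k\delta\le1/10$, then $\Psi^*_T\ge k/12$.*

*Proof.* (a) For $0\le i\le n$, place a group $G_i$ of $m=\lfloor T/(n+1)\rfloor$ visits at the point $(ik,0)$. Place the remaining visits anywhere. Sliding $G_i$ in unit steps shows that $G_{i-1}\cup G_i$ is $k$-collapsible. Since $m\ge T/(2(n+1))$,
$$\frac{n+1}{\sqrt m}\le\sqrt{\frac{2(n+1)^3}{T}}\le\frac1{16\sqrt\eta}.$$
Lemma 8 applies with $r=nk$.

(b) Take two constant traces at distance $k$ from each other. Let $p,p'$ be their probabilities of having a first report at distance at least $k/2$ from the true point. Group privacy gives $1-p\le ep'+e/10$. Hence $\max\{p,p'\}\ge1/6$, and the loss is at least $k/12$. ∎

### 5.2 The Cube-Root Law

**Theorem 10** (Optimal loss). *Under (1),*
$$\Psi^*_T=\Theta\Big(\frac D\varepsilon\,T^{1/3}\min\{T,\Lambda\}^{2/3}\Big),$$
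*and a real-time mechanism attains this order.*

*Proof.* If $\Lambda<T$, the upper bound follows from Theorem 5 and Corollary 6. Otherwise, add to each location an independent noise vector with density proportional to $e^{-\varepsilon|z|/T}$. This is $(1,\varepsilon,0)$-place private and has loss $2T/\varepsilon$.

For the lower bound, let $\eta=\min\{\Lambda/4,\ T/4096\}$. If $\eta<1$, then $T<4096$, because $\Lambda\ge\ln(10T)$. The required bound is then $\Omega(1/\varepsilon)$, which follows from Lemma 9(b) with $k=\lfloor1/\varepsilon\rfloor$.

Suppose that $\eta\ge1$. We have $\sqrt{T\delta}\le\varepsilon$ and $e^{2\eta}\sqrt\delta\le1$, so
$$\sqrt T\,e^{2\eta}\delta\le\varepsilon.\tag{4}$$
Choose $k=\lfloor\eta/\varepsilon\rfloor$ and $n=\lfloor\frac18(T/\eta)^{1/3}\rfloor-1$. Since $\frac18(T/\eta)^{1/3}\ge2$, we have $n\ge1$ and
$$\frac{T^{1/3}\eta^{2/3}}{48\varepsilon}\le nk\le\frac{T^{1/3}\eta^{2/3}}{8\varepsilon}.$$
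By (4) and $\eta^{2/3}\le e^\eta$, we get $nke^\eta\delta\le1/8$. Lemma 9(a) gives $\Psi^*_T\ge T^{1/3}\eta^{2/3}/(192\varepsilon)$. Finally, $\eta\ge\min\{T,\Lambda\}/4096$. ∎

For $\delta=0$ the optimal loss is $\Theta(DT/\varepsilon)$. Thus the linear depletion of the budget discussed in [1] is unavoidable in the worst case under pure privacy. A polynomially small $\delta$ already reduces the exponent from $1$ to $1/3$.

## 6 Optimality on Individual Traces

The hardest trace above consists of many heavily visited places along a road. Other traces may allow a much smaller error. We show that one choice of thresholds adapts to all of them.

Let $\mathcal K^\sharp$ be Algorithm 1 with $J=\lfloor\log_4T\rfloor+1$ and $M_j=4^j$, dilated to diameter $D$. It is real-time, and it is $(D,\varepsilon,\delta)$-place private by Theorem 5.

The comparison needs some care. A competitor that always outputs one fixed trace is perfectly private and has no error on that trace. We therefore let the competitor know the visited locations and their multiplicities, but not their order. It can still be exact at one chosen location, so we also look at its errors at nearby visits.

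**Theorem 11** (Optimality on each trace). *Assume (1) with $\delta>0$, and let $\kappa=25600\Lambda^2/\varepsilon$. Let $\mathbf x$ be any trace. Let $\psi$ be the shuffled loss on $\mathbf x$ of any $(\kappa D,1,T^{-1/2})$-place private mechanism, which need not be real-time and may be designed for $\mathbf x$. Then for every $t$, the report of $\mathcal K^\sharp$ on $\mathbf x$ satisfies*
$$\mathrm E|y_t-x_t|\le28\,\kappa D+112\,\psi_t^*,$$
*where*
$$\psi_t^*=\max\{\psi(s):\ s\le t,\ |x_s-x_t|\le10\,\psi(s)\}.$$

*Proof.* Let $W=\kappa/10$. Since $J\le\Lambda$, we have $W\ge L$ and $W\ge32\Lambda/a$. By Lemma 3, it suffices to prove that in every run, and for every point $u$,
$$|x_t-u|\,e^{-d_t(x_t,u)}\le\max\{2\kappa,\ 8\psi^*_t\}.\tag{5}$$

If $d_t(x_t,u)\ge\Lambda$, we use (2) with $M_1=4$ and $a_0=a/2$. Since $e^{-\Lambda}\le1/(10T)$, the left side of (5) is at most $L+1/a\le2W$. Inequality (5) is also clear if $R=|x_t-u|$ is at most $2\kappa$.

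In the remaining case, $R>2\kappa$ and some polygonal path from $x_t$ to $u$ has weighted length less than $\Lambda$. Cut it into consecutive arcs numbered $0,\dots,n$, each of Euclidean length between $W$ and $2W$. Note that $n\ge1$. On arc $i$, choose a point $u_i$ minimizing $w_t$, which takes finitely many values. Then
$$\sum_{i=0}^nw_t(u_i)\le\frac\Lambda W\le\frac a{32}.\tag{6}$$

In particular $w_t(u_i)<a_0$. Level $J$ is never on, since $M_J>T$. Hence $w_t(u_i)=a/2^{j+1}$ for some level $j\ge1$ that is on at the cell of $u_i$. By Lemma 4, the set
$$G_i=\{s\le t:\ |x_s-u_i|\le3L\}$$
has at least $4^j$ elements. Thus $|G_i|^{-1/2}\le2w_t(u_i)/a$, and (6) gives
$$\sum_{i=0}^n|G_i|^{-1/2}\le\frac1{16}.$$
Since $|G_i|\le T$, this also implies $n\le\sqrt T/16$, so $n\,e\,T^{-1/2}\le1/4$.

The locations of $G_{i-1}\cup G_i$ are within $2W+3L\le\kappa/2$ of the common endpoint of arcs $i-1$ and $i$. This union is therefore $1$-collapsible for the competitor's diameter $\kappa$. Likewise, the locations of $G_0$ and $G_n$ are within $\kappa/2$ of $x_t$ and $u$ respectively. They are thus at distance at least $R-\kappa\ge R/2$ from each other.

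Apply Lemma 8 to the competitor with $k=\eta=1$. It gives a visit $s\in G_0\cup G_n$ with $\psi(s)\ge R/8$. This visit satisfies $s\le t$ and
$$|x_s-x_t|\le R+\kappa/2\le5R/4\le10\,\psi(s).$$
Hence $R\le8\psi^*_t$, which proves (5). ∎

Whenever $\mathcal K^\sharp$ has an expected error much larger than $\kappa D$, every such competitor therefore has an error of at least the same order at some visit. The distance from that visit to the user is at most ten times the competitor's error there. For constant $\varepsilon$ and $\delta$ polynomially small in $T$, the enlargement $\kappa$ is $O(\log^2T)$.

## 7 Comparison with Symmetric Mechanisms and Zones

### 7.1 Symmetric Mechanisms

Extending the terminology of [1], we call a mechanism *symmetric* if $\mathbf y=\mathbf x+\mathbf N$, where the law of the noise sequence $\mathbf N$ does not depend on $\mathbf x$. The noise may be arbitrarily correlated over time. The following bound is of a known type [22, 23], and we include a direct proof.

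**Proposition 12** (Square-root barrier). *Assume (1). Every symmetric $(D,\varepsilon,\delta)$-place private mechanism has loss*
$$\Omega\Big(\frac D\varepsilon\sqrt{T\min\{T,\Lambda\}}\Big).$$
*The same holds for every mechanism whose outputs are $(\varepsilon,\delta)$-close whenever $\max_t|x_t-x'_t|\le D$.*

*Proof.* In both cases, shifting any subset of the visits by $(1,0)$ gives $(\varepsilon,\delta)$-close outputs. For a symmetric mechanism, this holds at the constant trace $0$ by place privacy, and at every other trace by translation.

Take $\eta$ as in the proof of Theorem 10. Both kinds of mechanism are place private, so the case $\eta<1$ again follows from Lemma 9(b). Otherwise, set $k=\lfloor\eta/\varepsilon\rfloor$ and $n=\lfloor\sqrt{T/\eta}/32\rfloor\ge2$. Since $nk\ge\sqrt{T\eta}/(128\varepsilon)$, it suffices to rule out $\Psi\le nk/4$.

Draw independent uniform $i_t\in\{0,\dots,n-1\}$ and $b_t\in\{0,1\}$, and let $x_t=(k(i_t+b_t),0)$. Let $f(y)$ be the first coordinate of $y$ divided by $nk$ and clipped to $[0,1]$. Put
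$$\Xi=\frac1T\sum_t(2b_t-1)f(y_t),\qquad g_t(i)=\mathrm E[f(y_t)\mid i_t+b_t=i].$$
The mechanism sees $(i_t,b_t)$ only through their sum. If $\Psi\le nk/4$, telescoping gives
$$\mathrm E\,\Xi=\frac1T\sum_t\frac{g_t(n)-g_t(0)}{2n}\ge\frac1{4n}.$$

On the trace $x'_t=(ki_t,0)$, the reports are independent of the $b_t$, so $\Pr(\Xi>\lambda/\sqrt T)\le e^{-\lambda^2/2}$. By group privacy, the same probability on $\mathbf x$ is at most $e^{\eta-\lambda^2/2}+\delta_k$. Since $\Xi\le1$, integration gives $\mathrm E\,\Xi\le3\sqrt{\eta/T}+ke^\eta\delta$. Using (4), we obtain $n\,\mathrm E\,\Xi\le\frac3{32}+\frac1{32}<\frac14$, a contradiction. ∎

When $\Lambda\le T$, symmetric mechanisms therefore lose a factor $\Omega((T/\Lambda)^{1/6})$ against the optimum.

### 7.2 Zones and Unlimited Use

We now fix the privacy parameters and let the number of queries grow.

**Definition 13** (Random zones). A *zoning* is a map $\Phi:\mathbb E^2\to\mathbb E^2$ that is constant on each tile of a locally finite polygonal tiling, with boundary points assigned measurably to adjacent tiles. A random zoning is *$(D,\delta)$-stable* if, for each closed disc of diameter $D$, it is constant on that disc with probability at least $1-\delta$. We denote by $Z(D,\delta)$ the infimum of $\sup_x\mathrm E|\Phi(x)-x|$ over such random zonings.

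Drawing a stable $\Phi$ once and reporting $y_t=\Phi(x_t)$ satisfies $(D,0,\delta)$-place privacy for every $T$. In the long run, nothing is better.

**Theorem 14** (Zones are optimal in the limit). *For all $D>0$, $0\le\varepsilon<\infty$ and $0<\delta<1$,*
$$\lim_{T\to\infty}\Psi^*_T=Z(D,\delta).$$
*Moreover,*
$$\frac23(1-\delta)^2\,\frac D\delta\ \le\ Z(D,\delta)\ \le\ \frac2{\sqrt3}\Big(\frac13+\frac{\ln3}4\Big)\frac D\delta.$$
*The upper bound is the loss of a randomly shifted hexagonal grid.*

*Proof. Hexagons.* Tile the plane by regular hexagons of side $h=2D/(\sqrt3\,\delta)$, shift the tiling uniformly, and map each point to the center of its hexagon. The inradius is $D/\delta$. A disc of diameter $D$ thus lies inside one hexagon with probability $(1-\delta/2)^2\ge1-\delta$. The loss is the mean distance to the center of a hexagon, which is $h(\frac13+\frac{\ln3}4)$.

*Lower bound on $Z$.* Let $\Phi$ be stable with finite loss $\Psi$, and let $C$ be a square of side $N$. For each value $z$, let $U_z$ be the set of $u\in C$ such that $\Phi=z$ on the whole disc of diameter $D$ centered at $u$. Write the area of $U_z$ as $\pi r_z^2$. Stability gives
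$$\mathrm E\sum_z\pi r_z^2\ge(1-\delta)N^2.$$

The sets obtained by adding a disc of radius $D/2$ to the $U_z$ are disjoint, and they lie in a square of side $N+D$. By the Brunn–Minkowski inequality, each nonempty one has area at least $\pi(r_z+D/2)^2$. Therefore
$$D\;\mathrm E\sum_z\pi r_z\le(N+D)^2-(1-\delta)N^2.$$

Among sets of a given area, the disc centered at $z$ minimizes the integral of the distance to $z$. Hence $\int_{U_z}|u-z|\,du\ge\frac23\pi r_z^3$, and
$$\mathrm E\sum_z\pi r_z^3\le\tfrac32\Psi N^2.$$

By the Cauchy–Schwarz inequality, $(\mathrm E\sum r_z^2)^2\le(\mathrm E\sum r_z)(\mathrm E\sum r_z^3)$. Substituting the three bounds and letting $N\to\infty$ gives $(1-\delta)^2\le3\delta\Psi/(2D)$.

*The limit.* Padding traces with a fixed point shows that $\Psi^*_T$ is nondecreasing in $T$, and we have seen that $\Psi^*_T\le Z(D,\delta)$. Fix any $\Psi>\lim_T\Psi^*_T$. We extract a random zoning from mechanisms of loss at most $\Psi$.

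Let $\Gamma$ be a square lattice of spacing $\gamma<D/2$. Let $S\subset\Gamma$ be finite, let $C\supseteq S$ be a closed square of side $N$, and let $\Pi$ be the nearest-point projection onto $C$. Consider a trace with a group $G_p$ of $m$ visits at each $p\in S$. Present it in random order to a $(D,\varepsilon,\delta)$-place private mechanism of loss at most $\Psi$, and define
$$\Phi_m(p)=\frac1m\sum_{s\in G_p}\Pi(y_{\sigma(s)}).$$
Projection does not increase the distance to $p$, so $\mathrm E|\Phi_m(p)-p|\le\Psi$.

Let $B$ be a disc of diameter $D$ meeting $S$. The visits in $B$ form a $1$-collapsible set, and $\delta_1=\delta$. Apply Lemma 7 with $\lambda=m^{1/4}$ to the groups in $B$ and the two coordinates of $\Pi$, rescaled to $[0,1]$. Except with probability at most
$$\delta+4|S|\,e^{\varepsilon-2\sqrt m},$$
the points $\Phi_m(p)$ for $p\in S\cap B$ are all within $\sqrt2\,Nm^{-1/4}$ of a common point.

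Since $C^S$ is compact, a subsequence of the $\Phi_m$ converges in law to some $\Phi_S$, and $\mathrm E|\Phi_S(p)-p|\le\Psi$. For $\theta>0$, the condition that the image of $S\cap B$ has diameter greater than $\theta$ is open. By the portmanteau theorem, it has probability at most $\delta$ under $\Phi_S$. Letting $\theta\to0$ shows that $\Phi_S$ is constant on $S\cap B$ with probability at least $1-\delta$.

Next, let $S$ increase to $\Gamma$, extending $\Phi_S$ by the identity outside $S$. The bounds on expected distances make these laws tight in $(\mathbb E^2)^\Gamma$. Take a subsequential limit $\Phi_\Gamma$. Each $B\cap\Gamma$ is finite, and being nonconstant on it is an open condition. The portmanteau theorem therefore preserves both the probability bound $\delta$ and the loss bound $\Psi$.

Finally, set $\Phi(x)=\Phi_\Gamma([x])$, where $[x]$ is a nearest lattice point. Rounding moves a point by at most $\gamma$. Thus $\Phi$ is a $(D-2\gamma,\delta)$-stable zoning with loss at most $\Psi+\gamma$. By dilation, $Z$ is linear in $D$, so
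$$(1-2\gamma/D)\,Z(D,\delta)\le\Psi+\gamma.$$
Letting $\gamma\to0$ and $\Psi\to\lim_T\Psi^*_T$ completes the proof. ∎

The hexagonal constant is less than $0.7021$. For all sufficiently small $\delta$, hexagonal zones are therefore within 5.4% of the best loss achievable under unlimited use. The limit does not depend on $\varepsilon$, so the multiplicative budget eventually brings no utility.

The two regimes meet at $T\approx(\varepsilon/\delta)^3$, up to logarithms.

**Corollary 15** (All horizons). *For $T\ge1$, $0<\varepsilon\le1$ and $0<\delta\le1/12$,*
$$\Omega\Big(D\min\Big\{\frac{T^{1/3}}\varepsilon,\frac1\delta\Big\}\Big)\le\Psi^*_T\le O\Big(D\min\Big\{\frac{T^{1/3}}\varepsilon\ln^{2/3}\frac T{\varepsilon\delta},\ \frac1\delta\Big\}\Big).$$

*Proof.* For the upper bound, use either hexagons or Theorem 10 with $\min\{\delta,\varepsilon^2/(10T)\}$ in place of $\delta$.

For the lower bound, take $D=1$ and $k=\lfloor\min\{1/\varepsilon,1/(12\delta)\}\rfloor$. If $T<4096$, Lemma 9(b) suffices. Otherwise, apply Lemma 9(a) with $\eta=1$ and
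$$n=\min\big\{\lfloor T^{1/3}/8\rfloor-1,\ \lfloor1/(12k\delta)\rfloor\big\}\ge1.$$
Then $nke\delta\le e/12<1/4$ and $nk=\Omega(\min\{T^{1/3}/\varepsilon,1/\delta\})$. ∎

## 8 Conclusion

When all the visits to a place must be protected together, noise and zones are each optimal at one end of the time scale. Under (1), independent noise is optimal up to a constant for the first $\ln(1/\delta)$ queries. Beyond that, and still under (1), the optimum is reached by noise that privately turns frequently visited areas into zones, and the error follows a cube-root law. For unlimited use with fixed $\delta>0$, random zones are exactly optimal.

These results concern the achievable trade-off. The constants of Algorithm 1 are large, and we have not analyzed its running time or its behavior in finite precision. Three further questions remain open:

- the optimal rate when several places are protected at once, for which we only use group privacy;
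- the logarithmic gap in Corollary 15 outside the range (1);
- whether hexagons give the exact constant in $Z(D,\delta)$ as $\delta\to0$.

## References

[1] E. ElSalamouny, S. Gambs. Differential privacy models for location-based services. *Transactions on Data Privacy* 9, 2016.

[2] M. Andrés, N. Bordenabe, K. Chatzikokolakis, C. Palamidessi. Geo-indistinguishability: differential privacy for location-based systems. *CCS*, 2013.

[3] E. ElSalamouny, S. Gambs. Optimal noise functions for location privacy on continuous regions. arXiv:1805.09571, 2018.

[4] Q. Geng, P. Viswanath. The optimal mechanism in differential privacy. arXiv:1212.1186, 2012.

[5] V. Primault, S. Ben Mokhtar, C. Lauradoux, L. Brunie. Differentially private location privacy in practice. *MoST*, 2014.

[6] R. Mendes, M. Cunha, J. P. Vilela. Impact of frequency of location reports on the privacy level of geo-indistinguishability. *PoPETs* 2020(2).

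[7] K. Chatzikokolakis, C. Palamidessi, M. Stronati. A predictive differentially-private mechanism for mobility traces. *PETS*, 2014.

[8] K. Chatzikokolakis, C. Palamidessi, M. Stronati. Constructing elastic distinguishability metrics for location privacy. *PoPETs* 2015(2).

[9] Y. Liang, K. Yi. Concentrated geo-privacy. *CCS*, 2023.

[10] Y. Xiao, L. Xiong. Protecting locations with differential privacy under temporal correlations. *CCS*, 2015.

[11] C. Meehan, K. Chaudhuri. Location trace privacy under conditional priors. *AISTATS*, 2021.

[12] A. Bkakria, R. Yaich. A framework for managing multifaceted privacy leakage while optimizing utility in continuous LBS interactions. arXiv:2404.13407, 2024.

[13] H. Asi, J. Duchi, O. Javidbakht. Element level differential privacy: the right granularity of privacy. arXiv:1912.04042, 2019.

[14] Ú. Erlingsson, V. Pihur, A. Korolova. RAPPOR: randomized aggregatable privacy-preserving ordinal response. *CCS*, 2014.

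[15] B. Ding, J. Kulkarni, S. Yekhanin. Collecting telemetry data privately. *NeurIPS*, 2017.

[16] Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. *FOCS*, 1996.

[17] C. Dwork, A. Roth. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science* 9, 2014.

[18] M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. *TCC*, 2016.

[19] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 1963.

[20] K. Nissim, S. Raskhodnikova, A. Smith. Smooth sensitivity and sampling in private data analysis. *STOC*, 2007.

[21] F. McSherry, K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

[22] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. *STOC*, 2014.

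[23] T. Steinke, J. Ullman. Between pure and approximate differential privacy. *Journal of Privacy and Confidentiality* 7(2), 2016.

[24] P. Afshani, J. Barbay, T. M. Chan. Instance-optimal geometric algorithms. *Journal of the ACM* 64(1), 2017.

[25] P. Jain, S. Raskhodnikova, S. Sivakumar, A. Smith. The price of differential privacy under continual observation. *ICML*, 2023.
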